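\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Newton method with log-log step bounds\\
for systems of Tikhonov-Morozov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-linear system that couples the Tikhonov normal equations to one
discrepancy equation for each of $q$ data sets. For $q=1$, Schenkels and Vanroose
proposed to solve it by Newton's method with a bounded step size. Assuming only
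that there is a solution with positive parameters, we construct a Newton method
without line search that reaches accuracy $\delta$ in
$O(q^3\log\log\kappa\,(\log q+\log\log(\kappa/\delta)))$ steps. Here $\kappa$
measures the size of the solution and the ratios between the initial and the true
parameters. The Jacobian may be singular at the solution. If the discrepancy
constraints are only known to be feasible as inequalities, a variant finds an
approximate solution in $O(q^3(\log q+\log\log(R/\delta))^2)$ steps, where
$R\geq16$ bounds the norm of a feasible point. The bounds count Newton steps in
exact arithmetic. The method also searches an integer grid, at a cost that is
independent of the matrix size but exponential in $q$.
\end{abstract}

\section{Introduction}
Consider a linear inverse problem in which an unknown $x\in\R^n$ is observed
through $q$ noisy data sets $b_j\approx A_jx$, with $A_j\in\R^{m_j\times n}$ and
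known noise levels $\varepsilon_j>0$. Several data sets occur, for example, when
different measurement techniques are combined \cite{holler}. After dividing $A_j$
and $b_j$ by $\varepsilon_j$, all noise levels are equal to $1$. The Tikhonov
solution for a vector of parameters $\lambda\geq0$ is
\begin{equation}\label{eq:tik}
 x_\lambda=\argmin_{x\in\R^n}\ \norm{x}^2+\sum_{j=1}^q\lambda_j\norm{A_jx-b_j}^2,
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm.

A parameter $\lambda_j$ that is too large fits the noise in $b_j$, and one that is
too small wastes the information in $b_j$. Morozov's discrepancy principle
\cite{morozov}, applied to each data set, asks for
\begin{equation}\label{eq:mor}
 \norm{A_jx_\lambda-b_j}=1,\qquad j=1,\ldots,q.
\end{equation}
Every trial value of $\lambda$ leads to a new $n\times n$ linear system, so one
wants to try as few values as possible.

For $q=1$, Schenkels and Vanroose \cite{sv} apply Newton's method to
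\eqref{eq:tik} and \eqref{eq:mor} together. Their main theorem gives conditions on
the step size for convergence from a point on the discrepancy curve. It does not
bound the number of steps, and in their experiments this number can be very large.
Later methods obtain global convergence from a line search \cite{csv,cv,li}. For
the closely related problem with one sphere constraint, Ye \cite{ye} showed that
the number of steps needed for accuracy $\delta$ grows only like
$\log\log(1/\delta)$. His method rests on bisection in a single variable. For
$q\geq2$ the Jacobian can be singular at the solution, and the global,
dimension-free bounds known to us are those of convex programming, which grow like
$\log(1/\delta)$ \cite{nn,vaidya}.

In this paper we replace $\log(1/\delta)$ by a power of $\log\log(1/\delta)$ for
every $q$, with no regularity assumption and with a polynomial dependence on $q$.
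In section \ref{sec:tm} we assume that \eqref{eq:mor} has a solution
$\lambda^*>0$ and reach accuracy $\delta$ in
\begin{equation}\label{eq:bound}
 O\left(q^3\,\log\log\kappa\,\left(\log q+\log\log\frac{\kappa}{\delta}\right)\right)
\end{equation}
Newton steps (theorem \ref{thm:main}). Here $\kappa\geq16$ bounds
$\norm{x_{\lambda^*}}^2$ and all $\lambda_j^*$ and $1/\lambda_j^*$. It need not be
known. In section \ref{sec:relaxed} we assume only that the inequalities
$\norm{A_jx-b_j}\leq1$ have a common solution. We then approximate the one of
least norm, with a bound that depends on nothing but $q$, $\delta$ and that norm
(theorem \ref{thm:relaxed}). These bounds are for exact arithmetic and leave out
an integer computation whose cost is exponential in $q$, see section
\ref{sec:remarks}. Section \ref{sec:ref} compares the results with earlier work,
and section \ref{sec:concl} lists what remains open.

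\section{Tikhonov-Morozov system}\label{sec:tm}
Let $f_j(x)=\frac12\norm{A_jx-b_j}^2-\frac12$ and $f=(f_1,\ldots,f_q)^T$. Then
\eqref{eq:tik} and \eqref{eq:mor} become
\begin{equation}\label{eq:sys}
 \left\{\begin{aligned}
 F_1(x,\lambda)&=x+\sum_{j=1}^q\lambda_jA_j^T(A_jx-b_j)=0,\\
 F_2(x,\lambda)&=f(x)=0.
 \end{aligned}\right.
\end{equation}
For $q=1$ and $\alpha=1/\lambda$ this is equivalent to the system of \cite{sv}.
Throughout this section we assume that \eqref{eq:sys} has a solution
$(x^*,\lambda^*)$ with $\lambda^*>0$. We fix any such solution and set
\begin{equation}\label{eq:kappa}
 \kappa=\max\left\{16,\ \norm{x^*}^2,\ \max_j\lambda_j^*,\ \max_j 1/\lambda_j^*\right\}.
\end{equation}
The value $1$ plays the role of initial estimate for the parameters. Another
estimate $\lambda_0>0$ is reduced to this case by replacing $A_j$, $x$, $\lambda$
with $\sqrt{\lambda_0}A_j$, $x/\sqrt{\lambda_0}$, $\lambda/\lambda_0$. Given
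$\delta\in(0,1)$, we look for $\lambda>0$ such that
\begin{equation}\label{eq:stop}
 \max\{1,\lambda_j\}\,|f_j(x_\lambda)|\leq\delta,\qquad j=1,\ldots,q.
\end{equation}

The method works in phases. Each phase follows a homotopy path that starts at a
centre $c>0$. We will show that, while the path stays near $c$, it hardly moves
except around $q+1$ values of the homotopy parameter. Away from these values the
steps can be extremely long. If the path moves far from $c$, the way in which it
does so rules out a fixed fraction of the possible orders of magnitude of
$\lambda^*$.

The product $\circ$ and quotients of vectors are componentwise, and all constants
in $O(\cdot)$ are absolute.

\subsection{Newton iterations}
For $\lambda\geq0$ define
\[
 H(\lambda)=I+\sum_j\lambda_jA_j^TA_j,\qquad g(\lambda)=f(x_\lambda),\qquad
 \phi(\lambda)=-\min_x\left(\tfrac12\norm{x}^2+\lambda^Tf(x)\right),
\]
and let $G(\lambda)\in\R^{n\times q}$ have columns $A_j^T(A_jx_\lambda-b_j)$. The
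minimum is attained at $x_\lambda$. Comparing with $x^*$ gives
\begin{equation}\label{eq:weak}
 \lambda^Tg(\lambda)\leq-\phi(\lambda)\leq\tfrac12\norm{x^*}^2.
\end{equation}

\begin{lemma}\label{lem:id}
Let $\lambda,\mu\geq0$, $h=\mu-\lambda$, $d=x_\mu-x_\lambda$ and $G=G(\lambda)$.
Then
\begin{align}
 H(\mu)d&=-Gh,\label{eq:id1}\\
 g(\mu)&=g(\lambda)+G^Td+\tfrac12\big(\norm{A_jd}^2\big)_{j=1}^q,\label{eq:id2}\\
 (g(\lambda)-g(\mu))^Th&=\tfrac12d^T\big(H(\lambda)+H(\mu)\big)d\ \geq\ \norm{d}^2,\label{eq:id3}\\
 \phi(\mu)&=\phi(\lambda)-g(\lambda)^Th+\tfrac12h^TG^TH(\mu)^{-1}Gh.\label{eq:id4}
\end{align}
\end{lemma}
\begin{proof}
The quadratic function $\frac12\norm{x}^2+\mu^Tf(x)$ has Hessian $H(\mu)$. At
$x_\lambda$ its gradient is $Gh$ and its value is
$-\phi(\lambda)+g(\lambda)^Th$. Minimizing it gives \eqref{eq:id1} and
\eqref{eq:id4}. Equation \eqref{eq:id2} is the Taylor expansion of $f$. Multiplying
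it by $h^T$ and using \eqref{eq:id1}, we find
$(g(\mu)-g(\lambda))^Th=-d^TH(\mu)d+\frac12d^T(H(\mu)-H(\lambda))d$, which gives
\eqref{eq:id3}.
\end{proof}

Replace $h$ by $sh$ in \eqref{eq:id4} and expand in $s$. For $\lambda>0$ this gives
$\nabla\phi=-g$ and $\nabla^2\phi=S:=G^TH^{-1}G$. With $v=H^{-1}Gh$ it also gives
\begin{equation}\label{eq:third}
 \left|\phi'''(\lambda)[h,h,h]\right|=3\Big|\sum_jh_j\norm{A_jv}^2\Big|
 \leq3\norm{h/\lambda}_\infty h^TSh.
\end{equation}

Now fix a centre $c>0$. For $\tau>0$ and $\lambda>0$ put
\[
 \psi(\lambda)=\sum_j\left(\frac{\lambda_j}{c_j}-1-\log\frac{\lambda_j}{c_j}\right)\geq0,
 \qquad \Psi_\tau=\frac{\phi}{\tau}+\psi.
\]
With $\Lambda=\diag(\lambda)$ we have
\[
 \nabla\Psi_\tau=-\frac{g}{\tau}+\frac1c-\frac1\lambda,\qquad
 \nabla^2\Psi_\tau=\frac{S}{\tau}+\Lambda^{-2}.
\]
Thus $\nabla\Psi_\tau=0$ is the system \eqref{eq:sys} with the second equation
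replaced by $f(x)=\tau(1/c-1/\lambda)$. Its Jacobian system at
$(x_\lambda,\lambda)$ is
\begin{equation}\label{eq:newton}
 \begin{pmatrix}H&G\\G^T&-\tau\Lambda^{-2}\end{pmatrix}
 \begin{pmatrix}\Delta x\\\Delta\lambda\end{pmatrix}
 =-\begin{pmatrix}0\\g-\tau(1/c-1/\lambda)\end{pmatrix},
\end{equation}
and eliminating $\Delta x$ gives
$\Delta\lambda=-(\nabla^2\Psi_\tau)^{-1}\nabla\Psi_\tau$. A \emph{Newton step}
replaces $\lambda$ by $\lambda+\Delta\lambda$ and solves $F_1=0$ for the new $x$.
At each $\lambda$ we need $x_\lambda$ and $S$, which cost $q+1$ solves with the
matrix $H(\lambda)$. We also count this work as a step when it is done at a centre.

We use the local norm $\norm{h}_\lambda=(h^T\nabla^2\Psi_\tau(\lambda)h)^{1/2}$ and
its dual $\norm{\cdot}_\lambda^*$. From the formula for the Hessian and the
Cauchy-Schwarz inequality,
\begin{equation}\label{eq:norms}
 \norm{h/\lambda}\leq\norm{h}_\lambda,\qquad
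 \norm{v}_\lambda^*\leq\norm{\lambda\circ v},\qquad
 \norm{G^Td}_\lambda^*\leq\sqrt{\tau\,d^THd}
\end{equation}
for all $h,v\in\R^q$ and $d\in\R^n$. The residuals of the perturbed and the
original discrepancy equations are measured by
\[
 \nu(\lambda,\tau)=\norm{\nabla\Psi_\tau(\lambda)}_\lambda^*,\qquad
 \omega(\lambda,\tau)=\norm{g(\lambda)/\tau}_\lambda^*
 =\left(g^T(\tau S+\tau^2\Lambda^{-2})^{-1}g\right)^{1/2}.
\]
Note that $\omega$ does not decrease when $\tau$ is reduced.

\begin{theorem}[Nesterov and Nemirovskii]\label{thm:nn}
Let $\Psi$ be a $C^3$ function with positive definite Hessian on an open convex
set, tending to infinity at the boundary. Suppose that
$|\Psi'''(\lambda)[h,h,h]|\leq2\norm{h}_\lambda^3$ in the local norm of $\Psi$.
\begin{enumerate}
\item If $r=\norm{\mu-\lambda}_\lambda<1$, then $\mu$ is in the domain and
$(1-r)\norm{h}_\lambda\leq\norm{h}_\mu\leq\norm{h}_\lambda/(1-r)$.
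\item If $\nu=\norm{\nabla\Psi(\lambda)}_\lambda^*<1$, then the minimizer $\mu$
satisfies $\norm{\mu-\lambda}_\lambda\leq\nu/(1-\nu)$. A full Newton step stays in
the domain and replaces $\nu$ by a number that is at most $\nu^2/(1-\nu)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cite{nn} or \cite[section 4.1]{nesterov}.
\end{proof}

The theorem applies to $\Psi_\tau$. Indeed, with $a^2=h^TSh/\tau$ and
$r=\norm{h/\lambda}$, inequality \eqref{eq:third} bounds the third derivative by
$3a^2r+2r^3\leq2(a^2+r^2)^{3/2}$. By \eqref{eq:weak}, $\Psi_\tau$ tends to infinity
both at the boundary and at infinity, so it has a unique minimizer.

\subsection{On the homotopy path}
From now on $\tau=e^{-t}$, and $\mu(t)$ denotes the minimizer of $\Psi_\tau$. It is
smooth in $t$ by the implicit function theorem and satisfies
\begin{equation}\label{eq:path}
 g(\mu)=\tau\nabla\psi(\mu)=\tau(1/c-1/\mu).
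\end{equation}
Differentiating $e^t\nabla\phi(\mu)+\nabla\psi(\mu)=0$ gives
$\nabla^2\Psi_\tau(\mu)\mu'=\nabla\psi(\mu)$. Hence $w(t):=\omega(\mu(t),\tau)$ is
the speed of the path in the local norm, and
\begin{equation}\label{eq:energy}
 \frac{d}{dt}\psi(\mu(t))=w(t)^2.
\end{equation}
We consider the following neighbourhoods of the centre:
\[
 U_K=\Big\{\lambda:\ \sum_j\lambda_j/c_j\leq K\text{ and }\lambda_j/c_j\geq1/K
 \text{ for all }j\Big\}.
\]
The next lemma is the main estimate of the paper. It needs no information on the
rank or the conditioning of $G$.

\begin{lemma}\label{lem:speed}
Let $M=6q$ and $\mu(\bar t)\in U_M$. There is a set $E\subset\R$ of at most $q+1$
points, containing $\bar t$, such that
\[
 w(t)\leq10M^5e^{-\dist(t,E)/2}
 \qquad\text{for all }t\leq\bar t\text{ with }\mu(t)\in U_M.
\]
\end{lemma}
\begin{proof}
Quantities with a bar are taken at $\bar t$ and $\bar\mu=\mu(\bar t)$, the others at
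$t$ and $\mu=\mu(t)$. Let $W=\bar H^{-1/2}\bar G\diag(c)$, and let $E$ consist of
$\bar t$ and the numbers $-\log\sigma^2$ for the nonzero singular values $\sigma$ of
$W$. Put $\rho=e^{-\dist(t,E)/2}\leq1$. Then $\bar\tau\leq\rho^2\tau$, and every
eigenvalue of $W^TW$ is at most $\rho^2\tau$ or at least $\tau/\rho^2$.

We first show that $x_\mu$ is close to $x_{\bar\mu}$. Set
\[
 u=\mu/c,\quad\bar u=\bar\mu/c,\quad h=u-\bar u,\quad d=x_\mu-x_{\bar\mu},\quad
 \hat d=\bar H^{1/2}d,\quad p=(d^THd)^{1/2}.
\]
Since both points are in $U_M$, we have $\norm{h}_1\leq2M$ and
$M^{-2}H\preceq\bar H\preceq M^2H$. By \eqref{eq:id1}, $Wh=-\bar H^{-1/2}Hd$, so
\begin{equation}\label{eq:sp1}
 \|\hat d\|\leq Mp,\qquad\norm{Wh}\leq Mp,\qquad p^2=-h^TW^T\hat d.
\end{equation}
By \eqref{eq:path}, the vector
\[
 v=c\circ(g(\mu)-g(\bar\mu))=\tau(1-1/u)-\bar\tau(1-1/\bar u)
\]
satisfies $\norm{v}_\infty\leq2M\tau$. Therefore \eqref{eq:id3} gives
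\begin{equation}\label{eq:sp2}
 p^2\leq-2h^Tv\leq8M^2\tau.
\end{equation}
By \eqref{eq:id2}, $v=W^T\hat d+\frac12(c_j\norm{A_jd}^2)_j$. As $c_j\leq M\mu_j$,
the last term has norm at most $Mp^2/2$, and so
\begin{equation}\label{eq:sp3}
 \|W^T\hat d\|\leq2\sqrt q\,M\tau+4M^3\tau\leq5M^3\tau.
\end{equation}
Split $h=h'+h''$, where $h'$ is the orthogonal projection of $h$ onto the
eigenspaces of $W^TW$ with eigenvalue at most $\rho^2\tau$. Then
\[
 \norm{Wh'}\leq2M\rho\sqrt\tau,\qquad
 \norm{h''}\leq\frac{\rho}{\sqrt\tau}\norm{Wh}\leq\frac{M\rho p}{\sqrt\tau}.
\]
With \eqref{eq:sp1} and \eqref{eq:sp3} we obtain
\[
 p^2\leq\norm{Wh'}\|\hat d\|+\norm{h''}\|W^T\hat d\|
 \leq(2M^2+5M^4)\rho\sqrt\tau\,p,
\]
and hence $p\leq6M^4\rho\sqrt\tau$.

Now apply \eqref{eq:id2} with base point $\mu$:
\[
 g(\mu)=g(\bar\mu)+G^Td-\tfrac12\big(\norm{A_jd}^2\big)_j.
\]
By \eqref{eq:norms} and \eqref{eq:path}, the first term on the right has dual norm
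at most $\bar\tau\sum_ju_j|1-1/\bar u_j|\leq M^2\bar\tau$. The other two have dual
norms at most $\sqrt\tau\,p$ and $p^2/2$. Using both bounds on $p$ and $M\geq6$,
\[
 w(t)\leq M^2\rho^2+\frac{p}{\sqrt\tau}\left(1+\frac{p}{2\sqrt\tau}\right)
 \leq M^2\rho+6M^4\rho\,(1+\sqrt2M)\leq10M^5\rho.\qedhere
\]
\end{proof}

The iterates do not lie exactly on the path, so we also need the following
comparison.

\begin{lemma}\label{lem:near}
If $\nu=\nu(\lambda,\tau)\leq1/8$, then $\mu=\mu(t)$ satisfies
\[
 \tfrac67\lambda\leq\mu\leq\tfrac87\lambda\qquad\text{and}\qquad
 \omega(\lambda,\tau)\leq2w(t)+3\nu.
\]
In particular, $\lambda\in U_{5q}$ implies $\mu\in U_{6q}$.
\end{lemma}
\begin{proof}
By theorem \ref{thm:nn}, $r=\norm{\mu-\lambda}_\lambda\leq8\nu/7\leq1/7$, and the
first claim follows from \eqref{eq:norms}. Moreover,
$\norm{\nabla\psi(\mu)}_\lambda^*\leq w(t)/(1-r)\leq2w(t)$ and
\[
 \norm{\nabla\psi(\lambda)-\nabla\psi(\mu)}_\lambda^*
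 \leq\norm{(\lambda-\mu)/\mu}\leq\frac{r}{1-r}\leq2\nu.
\]
Since $g(\lambda)/\tau=\nabla\psi(\lambda)-\nabla\Psi_\tau(\lambda)$, the triangle
inequality gives the second claim.
\end{proof}

\subsection{Step size}
All Newton steps are taken in full. The step size restriction is placed on the
reduction of $\tau$ instead, and is given by an explicit formula. Algorithm
\ref{alg:phase} describes one phase.

\begin{algorithm}[ht]
\caption{One phase with centre $c$}\label{alg:phase}
\begin{algorithmic}[1]
\State Set $\lambda=c$ and $\tau=32\norm{c\circ g(c)}$.
\For{$k=0,1,2,\ldots$}
 \State If \eqref{eq:stop} holds, return the solution $(x_\lambda,\lambda)$.
 \State If $\sum_j\lambda_j/c_j>5q$, return the index $0$.
 \State If $\lambda_j/c_j<1/(5q)$ for some $j$, return such an index $j$.
 \State Set $\omega=\omega(\lambda,\tau)$ and $\gamma=1/(32\max\{\omega,\sqrt\omega\})$.
 \State Replace $\tau$ by $\tau/(1+\gamma)$ and take two Newton steps \eqref{eq:newton}.
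\EndFor
\end{algorithmic}
\end{algorithm}

If \eqref{eq:stop} fails, then $g(\lambda)\neq0$, so $\tau$ and $\omega$ are
positive whenever they are used. Let $\lambda^k$ and $\tau_k=e^{-t_k}$ be the
values at the start of iteration $k$. Let $\nu_k$, $\omega_k$, $\gamma_k$ be the
corresponding values of $\nu$, $\omega$, $\gamma$, and put
$\theta_k=\nu_k+\omega_k$ and $\theta_{-1}=1$.

\begin{lemma}\label{lem:inv}
Suppose that the phase does not return in iteration $0$. Then all iterates are
positive, and
\begin{equation}\label{eq:inv}
 \nu_k\leq\tfrac1{32}\min\{1,\theta_{k-1}^2\},\qquad
 \theta_k\leq\max\left\{4w(t_k),\ \tfrac14\min\{1,\theta_{k-1}^2\}\right\}.
\end{equation}
If it does not return in iteration $k$, then $\nu(\lambda^k,\tau)\leq1/16$ for
$\tau_{k+1}\leq\tau\leq\tau_k$.
\end{lemma}
\begin{proof}
Since $\nabla\psi(c)=0$, \eqref{eq:norms} gives $\nu_0\leq1/32$. Suppose that
$\nu_k\leq1/32$, and let $\tau=\tau_k/(1+\beta)$ with $0\leq\beta\leq\gamma_k$.
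Then $\nabla\Psi_\tau=\nabla\Psi_{\tau_k}-\beta g/\tau_k$ and
$\nabla^2\Psi_\tau\succeq\nabla^2\Psi_{\tau_k}$. Hence
\[
 \nu(\lambda^k,\tau)\leq\nu_k+\gamma_k\omega_k
 =\nu_k+\tfrac1{32}\min\{1,\sqrt{\omega_k}\}
 \leq\min\left\{\tfrac1{16},\tfrac14\sqrt{\theta_k}\right\},
\]
where we used $\nu_k\leq\sqrt{\theta_k/32}$. For $\nu\leq1/16$, a Newton step keeps
$\lambda$ positive and replaces $\nu$ by at most $2\nu^2$. Two steps give at most
$8\nu^4$, which proves the bound on $\nu_{k+1}$. Finally, lemma \ref{lem:near}
gives $\theta_k\leq2w(t_k)+4\nu_k\leq\max\{4w(t_k),8\nu_k\}$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that the phase does not return in iterations $0,\ldots,N$, and let
$T=\log(\tau_0/\tau_N)$. Then $N+1=O\big(q\log(2q)+q\log(2+T)\big)$.
\end{lemma}
\begin{proof}
For $k\leq N$ we have $\lambda^k\in U_{5q}$, so $\mu(t_k)\in U_M$ with $M=6q$.
Apply lemma \ref{lem:speed} with $\bar t=t_N$ and define
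\[
 a(t)=\tfrac12\dist(t,E)-\log(40M^5),\qquad a_k=a(t_k).
\]
Then $4w(t_k)\leq e^{-a_k}$. Because $t_N\in E$, we also have $a\leq T/2$ on
$[t_0,t_N]$. Recall that $t_{k+1}-t_k=\log(1+\gamma_k)$.

\emph{Indices with $a_k<1$.} Here $t_k$ is within distance
$\ell=2+2\log(40M^5)=O(\log(2q))$ of $E$. If $\omega_k\leq1$, then
$t_{k+1}-t_k\geq1/33$, so there are $O(q\ell)$ such indices. If $\omega_k>1$, then
\[
 \frac1{33\omega_k}\leq t_{k+1}-t_k\leq1.
\]
For $t\in[t_k,t_{k+1}]$, lemmas \ref{lem:near} and \ref{lem:inv} give
$\omega_k\leq\omega(\lambda^k,e^{-t})\leq2w(t)+3/16$. It follows that
$1+w(t)^2\geq2w(t)\geq\omega_k/2$, and
\[
 \int_{t_k}^{t_{k+1}}(1+w^2)\,dt\geq\frac1{66}.
\]
These intervals do not overlap and lie within distance $\ell+1$ of $E$. By
\eqref{eq:energy}, the sum of the integrals with $k<N$ is at most
\[
 2(q+1)(\ell+1)+\psi(\mu(t_N))\leq2(q+1)(\ell+1)+M+q\log M.
\]
So there are $O(q\log(2q))$ indices with $a_k<1$.

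\emph{Indices with $a_k\geq1$.} The set $\{t\in[t_0,t_N]:a(t)\geq1\}$ is a union of
at most $q+2$ intervals. On each of them $a$ first increases with slope $1/2$ and
then decreases with slope $-1/2$, where either part may be absent. Fix one such
interval $I$. Its existence implies $T\geq2$. It suffices to show that
$O(\log T)$ indices have $t_k\in I$.

Put $s_k=-\log\theta_k$. For $t_k\in I$, \eqref{eq:inv} gives
\begin{equation}\label{eq:s}
 s_k\geq1\qquad\text{and}\qquad s_k\geq\min\{a_k,2s_{k-1}\}.
\end{equation}
Since $\omega_k\leq\theta_k<1$, we have
\[
 t_{k+1}-t_k\geq\log\left(1+e^{s_k/2}/32\right)\geq s_k/66.
\]
The last inequality holds because the middle expression is convex in $s_k$, and at
$0$ it is positive with derivative $1/66$.

Call $k$ fast if $s_k\geq a_k$. For each integer $i$ with $0\leq i\leq\log_2T$, the
set $\{t\in I:2^i\leq a(t)<2^{i+1}\}$ consists of at most two intervals of length at
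most $2^{i+1}$. A fast step from this set has length at least $2^i/66$. So each $i$
accounts for $O(1)$ fast indices, and there are $O(\log T)$ in total.

To count the others, let $\chi_k=\log_2\min\{s_k,a_k\}\in[0,\log_2T]$, and suppose
that $t_{k-1},t_k\in I$. If $k$ is not fast, then \eqref{eq:s} gives
$\chi_k\geq\chi_{k-1}+1$. If $k$ is fast, then
$\chi_k-\chi_{k-1}\geq\log_2a_k-\log_2a_{k-1}$. The total variation of $\log_2a$ on
$I$ is at most $2\log_2T$. Summing over $k$ shows that at most $1+3\log_2T$ indices
are not fast.
\end{proof}

\begin{lemma}\label{lem:T}
If $2^{-D}\leq c_j\leq2^D$ for all $j$, then $T=O(D+\log(q\kappa/\delta))$ in lemma
\ref{lem:count}. In particular, the phase terminates.
\end{lemma}
\begin{proof}
Since $g_j\geq-1/2$, we have $|g_j|\leq g_j+1$. So \eqref{eq:weak} gives
$\tau_0\leq16\kappa+32q2^D$.

Let $\lambda=\lambda^N$ and $\tau=\tau_N$. Choose $j$ for which \eqref{eq:stop}
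fails, and put $s=\tau/\lambda_j$. From $H\succeq\lambda_jA_j^TA_j$ we get
$S_{jj}\leq\norm{A_jx_\lambda-b_j}^2/\lambda_j=(1+2g_j)/\lambda_j$. Furthermore,
\[
 g_j=s(\lambda_j/c_j-1)-\tau\,\partial_j\Psi_\tau,\qquad
 |\partial_j\Psi_\tau|\leq\nu_N\left(S_{jj}/\tau+\lambda_j^{-2}\right)^{1/2}.
\]
Since $\lambda\in U_{5q}$ and $\nu_N\leq1$, it follows that
\[
 |g_j|\leq5qs+\sqrt{s+2s|g_j|+s^2}\leq(5q+2)s+\sqrt s+\tfrac12|g_j|.
\]
Thus either $s>1$ or $|g_j|\leq16q\sqrt s$. As \eqref{eq:stop} fails, in both cases
\[
 \tau=s\lambda_j>\frac{\delta^2\lambda_j}{(16q\max\{1,\lambda_j\})^2}.
\]
Together with $2^{-D}/(5q)\leq\lambda_j\leq5q2^D$, this bounds $T$. Lemma
\ref{lem:count} then bounds $N$.
\end{proof}

\subsection{Choice of the centre}
We use centres $c=2^y=(2^{y_1},\ldots,2^{y_q})$ with $y\in\Z^q$. The orders of
magnitude of the true parameters are $z_j^*=\lfloor\log_2\lambda_j^*\rfloor$. We
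give every vector in $\Z^q$ an additional coordinate with index $0$ and value $0$,
and define the $q+1$ sectors
\[
 C_j(y)=\Big\{z\in\Z^q:\ z_j-y_j=\max_{0\leq i\leq q}(z_i-y_i)\Big\},
 \qquad j=0,\ldots,q.
\]

\begin{lemma}\label{lem:cut}
If the phase with centre $2^y$ returns the index $j$, then $z^*\notin C_j(y)$.
\end{lemma}
\begin{proof}
Let $\mu$ be the point of the path for the last value of $\tau$. Put $u=\mu/c$,
$v=\lambda^*/c$, $v_0=1$ and $V=\max_{0\leq i\leq q}v_i$. Since $g(\lambda^*)=0$,
\eqref{eq:id3} gives $g(\mu)^T(\lambda^*-\mu)\geq0$. By \eqref{eq:path} this means
\[
 \sum_{i=1}^qu_i+\sum_{i=1}^q\frac{v_i}{u_i}\leq q+\sum_{i=1}^qv_i\leq2qV.
\]
Lemma \ref{lem:near} applies to the last iterate. If $j=0$, it gives
$\sum_iu_i>30q/7>4q$, so $V>2$. If $j\geq1$, it gives $u_j<8/(35q)<1/(4q)$, so
$v_j\leq2qVu_j<V/2$. In both cases $v_j<V/2$. As
$z_i^*-y_i=\lfloor\log_2v_i\rfloor$ for $0\leq i\leq q$, the index $j$ does not
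attain the maximum.
\end{proof}

The next lemma is an integer version of a known splitting result, see \cite{tn}
and \cite[Theorem 15]{cj}. We include the short proof.

\begin{lemma}\label{lem:median}
For every nonempty $Z\subseteq\{-D,\ldots,D\}^q$ there is a
$y\in\{-D,\ldots,D\}^q$ with $|Z\cap C_j(y)|\geq|Z|/(q+1)$ for $j=0,\ldots,q$.
\end{lemma}
\begin{proof}
For $y=(y_0,\ldots,y_q)\in\Z^{q+1}$ let
\begin{equation}\label{eq:Phi}
 \Phi(y)=\sum_{z\in Z}\sum_{j=0}^q\Big(\max_{0\leq i\leq q}(z_i-y_i)-(z_j-y_j)\Big).
\end{equation}
This is a nonnegative integer, and it does not change when the same integer is
added to all $y_i$. So $\Phi$ has a minimizer with $y_0=0$. Lowering $y_j$ by $1$
changes $\Phi$ by $(q+1)|Z\cap C_j(y)|-|Z|$, which must be nonnegative. In
particular, every sector meets $Z$. A point $z\in Z\cap C_j(y)$ gives
$y_j\leq z_j\leq D$, and a point $z\in Z\cap C_0(y)$ gives $y_j\geq z_j\geq-D$.
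\end{proof}

These two lemmas take the place of bisection and lead to algorithm \ref{alg:main}.

\begin{algorithm}[ht]
\caption{Newton method for the Tikhonov-Morozov system \eqref{eq:sys}}\label{alg:main}
\begin{algorithmic}[1]
\For{$D=2,4,16,256,\ldots$ (each value is the square of the previous one)}
 \State Set $Z=\{-D,\ldots,D\}^q$.
 \While{$Z\neq\emptyset$}
  \State Choose $y$ as in lemma \ref{lem:median} and run algorithm \ref{alg:phase} with $c=2^y$.
  \State If it returns a solution, stop. If it returns $j$, replace $Z$ by $Z\setminus C_j(y)$.
 \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:sys} has a solution $(x^*,\lambda^*)$ with $\lambda^*>0$.
Let $\kappa$ be given by \eqref{eq:kappa} and let $\delta\in(0,1)$. Then algorithm
\ref{alg:main} stops after
\[
 O\left(q^3\,\log\log\kappa\,\left(\log q+\log\log\frac{\kappa}{\delta}\right)\right)
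\]
Newton steps. Its output satisfies $\lambda>0$, $F_1(x_\lambda,\lambda)=0$, the
discrepancy test \eqref{eq:stop}, and
\[
 \norm{x_\lambda-x^*}^2\leq\delta\,(q+\norm{\lambda^*}_1).
\]
\end{theorem}
\begin{proof}
Each phase that returns an index multiplies $|Z|$ by at most $1-1/(q+1)$. So there
are at most $1+q(q+1)\log(2D+1)$ phases for each $D$.

If $D\geq\max_j|\log_2\lambda_j^*|$, then initially $z^*\in Z$. By lemma
\ref{lem:cut} this point is never removed, so $Z$ cannot become empty and some
phase returns a solution. Hence only values $D\leq(\log_2\kappa)^2$ are used.
Because $\log D$ doubles from one value to the next, the total number of phases is
$O(q^2\log\log\kappa)$. By lemmas \ref{lem:count} and \ref{lem:T}, each of them
takes $O(q\log q+q\log\log(\kappa/\delta))$ Newton steps.

Finally, \eqref{eq:id3} and \eqref{eq:stop} give
$\norm{x_\lambda-x^*}^2\leq g(\lambda)^T(\lambda^*-\lambda)
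\leq\delta\norm{\lambda^*}_1+q\delta$.
\end{proof}

For the system of \cite{sv}, the same algorithm needs only one of the two doubly
logarithmic factors. We state this in the unscaled variables, with
$x(\alpha)=(A^TA+\alpha I)^{-1}A^Tb$.

\begin{corollary}\label{cor:one}
Let $\min_x\norm{Ax-b}<\varepsilon<\norm{b}$, and let $\alpha^*>0$ satisfy
$\norm{Ax(\alpha^*)-b}=\varepsilon$. Let $\alpha_0>0$ and $\delta\in(0,1)$.
Algorithm \ref{alg:main}, applied to $A_1=A/\sqrt{\alpha_0}$ and
$b_1=b/\varepsilon$, finds $\alpha=\alpha_0/\lambda$ with
$\big|\norm{Ax(\alpha)-b}^2-\varepsilon^2\big|\leq2\delta\varepsilon^2$ in
\[
 O\left(\log\log\frac{\kappa_1}{\delta}\right)\text{ Newton steps},\qquad
 \kappa_1=16\,\frac{\norm{b}^2}{\varepsilon^2}
 \max\left\{\frac{\alpha^*}{\alpha_0},\frac{\alpha_0}{\alpha^*}\right\}.
\]
\end{corollary}
\begin{proof}
The residual norm is continuous in $\alpha$, with limits $\min_x\norm{Ax-b}$ and
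$\norm{b}$, so $\alpha^*$ exists. For the scaled system we have
$\lambda^*=\alpha_0/\alpha^*$ and
$\norm{x^*}^2=\lambda^*(b_1-A_1x^*)^TA_1x^*\leq\lambda^*\norm{b_1}^2/4$. Hence
$\kappa\leq\kappa_1$. There are $O(\log\log\kappa)$ phases of
$O(\log\log(\kappa/\delta))$ steps each. It is therefore enough to show that all but
$O(1)$ of them take $O(1)$ steps.

Suppose that $\lambda^*\notin[c/12,12c]$. Here $S=-g'$ is a scalar, and
$|S'|\leq3S/\lambda$ by \eqref{eq:third}. So on $[c/12,12c]$ it is within a factor
$12^3$ of $S(c)$. For $\mu\in[c/6,6c]$, the segment from $\mu$ to $\lambda^*$
contains $[c/12,c/6]$ or $[6c,12c]$. Integrating $S$ gives
\[
 |g(\mu)|\geq12^{-4}cS(c),\qquad|g(c)-g(\mu)|\leq5\cdot12^3cS(c),
\]
and thus $|g(c)|=O(|g(\mu)|)$. Take $\mu=\mu(t_N)$ in the setting of lemma
\ref{lem:count}. Then $c|g(\mu)|\leq5\tau_N$ by \eqref{eq:path}, so
$\tau_0=O(\tau_N)$. Hence $T=O(1)$ and the phase takes $O(1)$ steps.

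At most $8$ centres $2^y$ are within a factor $12$ of $\lambda^*$. For a given $D$
no centre is used twice, since afterwards one of its sectors is disjoint from $Z$.
These centres can only occur when $D\geq|\log_2\lambda^*|-4$, and the algorithm
stops at the latest for the first $D\geq|\log_2\lambda^*|$. This leaves at most $3$
values of $D$, and so at most $24$ phases.
\end{proof}

\subsection{Remarks}\label{sec:remarks}
The Jacobian of \eqref{eq:sys} is singular at the solution whenever the columns of
$G(\lambda^*)$ are linearly dependent, and then $\lambda^*$ is not unique. Theorem
\ref{thm:main} covers this case, and its bound does not deteriorate near it.
Running the algorithm with tolerance $\delta^2/(2q\kappa)$ gives
$\norm{x_\lambda-x^*}\leq\delta$ within the same bound \eqref{eq:bound}.

The choice of $y$ does not involve the data $A_j,b_j$. Done by enumeration, it costs
$(2D+1)^{O(q)}$ integer operations. For fixed $q$ this can be reduced to a
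polynomial in $\log D$. Indeed, only $O(\log D)$ sectors are removed. For rational
$y$, hyperplanes of the form $z_i-z_j=\text{const}$ therefore cut the cube into
polynomially many cells, on each of which membership of $Z$ is constant and the
summand in \eqref{eq:Phi} is affine. In fixed dimension, the integer points of a
rational polytope can be counted in polynomial time \cite{barvinok}, and the sum of
an affine function over them reduces to such counts in one more dimension. So
$\Phi$ can be evaluated in polynomial time. It is convex, and in fixed dimension a
convex function can be minimized over the integer points of a ball in
oracle-polynomial time \cite[section 6.7]{gls}.

\section{Relaxed Tikhonov-Morozov system}\label{sec:relaxed}
For $q\geq2$, the equations \eqref{eq:mor} need not have a solution: fitting one
data set may already fit another below its noise level. The natural problem is then
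\begin{equation}\label{eq:ineq}
 x^\circ=\argmin\left\{\norm{x}:\ f_j(x)\leq0,\ j=1,\ldots,q\right\}.
\end{equation}
It is feasible whenever the noise levels are valid upper bounds, because the exact
solution of the inverse problem satisfies the constraints. Its Karush-Kuhn-Tucker
conditions are
\begin{equation}\label{eq:kkt}
 F_1(x,\lambda)=0,\qquad\min\{\lambda_j,-f_j(x)\}=0,\quad j=1,\ldots,q.
\end{equation}
Even these need not be solvable. For example, the unit discs with centres
$(1,\pm1)$ meet only in $(1,0)$, where the gradients of both constraints are
vertical. The following theorem assumes nothing but feasibility.

\begin{theorem}\label{thm:relaxed}
Suppose that \eqref{eq:ineq} is feasible. Let $R=\max\{16,\norm{x^\circ}\}$ and
$\delta\in(0,1)$. Without knowledge of $R$, one can compute in
\[
 O\left(q^3\left(\log q+\log\log\frac{R}{\delta}\right)^2\right)
\]
Newton steps a vector $\lambda>0$ and its Tikhonov solution $x_\lambda$ such that
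\[
 \big|\min\{\lambda_j,-f_j(x_\lambda)\}\big|\leq\delta\quad\text{for all }j,
 \qquad\norm{x_\lambda}^2\leq\norm{x^\circ}^2+q\delta^2.
\]
In particular, $f_j(x_\lambda)\leq\delta$. If \eqref{eq:kkt} has a solution
$(x^\circ,\lambda^\circ)$, then also
$\norm{x_\lambda-x^\circ}^2\leq\delta\norm{\lambda^\circ}_1+q\delta^2/2$.
\end{theorem}
\begin{proof}
We add one unknown $\xi_j$ and one measurement to each data set, in such a way that
all constraints become active. With $\eta^2=1+\delta$, let
\[
 \tilde A_j\begin{pmatrix}x\\\xi\end{pmatrix}
 =\frac1\eta\begin{pmatrix}A_jx\\\xi_j/\delta\end{pmatrix},\qquad
 \tilde b_j=\frac1\eta\begin{pmatrix}b_j\\2\end{pmatrix}.
\]
The Tikhonov problem for these data separates in $x$ and $\xi$. For parameters
$\tilde\lambda=\eta^2\lambda\geq0$, its solution is given by $x=x_\lambda$ and
\[
 \zeta_j:=2-\frac{\xi_j}{\delta}=\frac{2}{1+\lambda_j/\delta^2}.
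\]
The new discrepancy functions satisfy
\begin{equation}\label{eq:aug}
 \eta^2\tilde f_j=f_j+\tfrac12\zeta_j^2-\tfrac12\delta.
\end{equation}

Consider the minimization of $\frac12(\norm{x}^2+\norm{\xi}^2)$ subject to
$\tilde f_j\leq0$ for all $j$. At $x=x^\circ$, $\xi_j=2\delta$ we have
$\tilde f_j\leq-\delta/4$, so Slater's condition holds. Hence the minimizer
$\tilde x^*$ has multipliers $\tilde\lambda^*\geq0$, and it is the Tikhonov solution
for these parameters. Evaluating the objective and the Lagrangian at the Slater
point gives
\[
 \norm{\tilde x^*}^2\leq R^2+4q,\qquad
 0\leq\tfrac12(R^2+4q)-\tfrac14\delta\|\tilde\lambda^*\|_1.
\]
Feasibility of $\tilde x^*$ implies $\zeta_j^2\leq\eta^2\leq2$, and therefore
$\tilde\lambda_j^*\geq(\sqrt2-1)\delta^2>0$. By complementarity all constraints are
active. So $(\tilde x^*,\tilde\lambda^*)$ solves \eqref{eq:sys} for the new data,
with $\log\kappa=O(\log(qR/\delta))$.

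Apply theorem \ref{thm:main} to the new data with tolerance $\delta/4$. This takes
the stated number of steps and gives $|\eta^2\tilde f_j|\leq\delta/2$. By
\eqref{eq:aug}, $-\zeta_j^2/2\leq f_j(x_\lambda)\leq\delta$. Consequently
\begin{equation}\label{eq:comp}
 f_j(x_\lambda)\leq\delta,\qquad
 \lambda_jf_j(x_\lambda)\geq-\frac{2\lambda_j}{(1+\lambda_j/\delta^2)^2}
 \geq-\frac{\delta^2}{2}.
\end{equation}
So $\lambda_j$ and $-f_j(x_\lambda)$ are both at least $-\delta$, and they cannot
both exceed $\delta$. This is the first claim. The second follows from
\eqref{eq:comp} and
\[
 \tfrac12\norm{x_\lambda}^2+\lambda^Tf(x_\lambda)
 \leq\tfrac12\norm{x^\circ}^2+\lambda^Tf(x^\circ)\leq\tfrac12\norm{x^\circ}^2.
\]
Lemma \ref{lem:id} does not use the solvability of \eqref{eq:sys}. If
$\lambda^\circ$ exists, \eqref{eq:id3} therefore gives
$\norm{x_\lambda-x^\circ}^2\leq(f(x_\lambda)-f(x^\circ))^T(\lambda^\circ-\lambda)$.
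By \eqref{eq:kkt}, $f(x^\circ)^T(\lambda^\circ-\lambda)\geq0$, and \eqref{eq:comp}
gives the last claim.
\end{proof}

\section{Reference methods}\label{sec:ref}
We now compare the theorems with the closest results known to us and indicate
which ideas come from elsewhere.

\subsection{Methods for one parameter}
The coupled system with $q=1$ was solved with a line search by Landi \cite{landi}
and with a bounded step size in \cite{sv}. Cornelis, Schenkels and Vanroose
\cite{csv} combined the line search with a projection onto Krylov subspaces. They
proved global convergence and left a formal analysis of the rate open. Extensions
to other regularization terms and to Bayesian problems are given in \cite{cv,li}.
The projected methods aim at few matrix-vector products, which is a different cost
from the one counted here.

Bisection on the order of magnitude of a single multiplier, followed by Newton's
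method, is due to Ye \cite{ye}. Corollary \ref{cor:one} shows that our method has
the same doubly logarithmic order for $q=1$. We do not claim that order as new.
The new results are theorems \ref{thm:main} and \ref{thm:relaxed} for $q\geq2$.

\subsection{Methods for several parameters}
Problem \eqref{eq:ineq} is a convex quadratically constrained program. Up to
problem-dependent quantities inside the logarithm, interior point methods solve it
in $O(\sqrt q\log(1/\delta))$ Newton steps \cite{nn}. Cutting plane methods on the
dual need $O(q\log(q/\delta))$ Tikhonov solutions \cite{vaidya}. For every fixed
$q$, theorem \ref{thm:relaxed} lowers the dependence on the accuracy from
$\log(1/\delta)$ to $(\log\log(1/\delta))^2$, although its dependence on $q$ is
worse. Stabilized Newton methods converge superlinearly at degenerate solutions
\cite{wright}, but only in a neighbourhood that depends on the problem. Renegar's
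algorithm for real algebraic formulae \cite{renegar} is doubly logarithmic in the
accuracy. Applied to the $q$ parameters, however, it works with polynomials whose
degree grows with $n$, and its cost bound contains a factor $n^{O(q)}$.

\subsection{Related techniques}
Lemmas \ref{lem:near} and \ref{lem:inv} use standard arguments for self-concordant
functions, and the step size is in the spirit of largest step path following
\cite{gonzaga}. In linear programming, the idea that a central path is simple
outside a limited number of intervals goes back to Vavasis and Ye \cite{vy}, and
singular values are used to find long steps in \cite{adlnv}. Lemma \ref{lem:speed}
is a statement of this kind for quadratic constraints near a centre. Central paths
were studied on a logarithmic scale in \cite{abgj}. The removal of sectors around a
balanced point resembles the algorithm of Chen, Li and Yannakakis \cite{cly} for
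fixed points of contractions in the maximum norm.

\section{Conclusions \& remarks}\label{sec:concl}
A Tikhonov-Morozov system that has a solution with positive parameters can be
solved in a number of Newton steps that is polynomial in $q$ and
$\log\log(\kappa/\delta)$. Neither a good initial estimate nor a regular Jacobian is
needed. For the formulation with inequalities, feasibility is enough, and the bound
depends on the data only through the norm of the solution.

These are worst case results in exact arithmetic. The constants have not been
optimized and the method has not been tested numerically. We do not know whether
the product of two doubly logarithmic factors is necessary for $q\geq2$, how far
the factor $q^3$ can be reduced, or whether suitable centres can be found in time
polynomial in both $q$ and $\log D$.

\end{document}
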